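# Sharp Limits on the Power of Coordinated Updates and Adaptive Waiting in the Pull Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Pull model of Sang, Li, and Ji, $n$ servers receive independent Poisson updates, and a user reduces its Age-of-Information (AoI) by querying all of them and waiting for the first $k$ responses. We determine how much the best such scheme can be improved when the updates and the waiting are redesigned together. We allow any stopping rule and any update schedule that has the same total rate and is independent of the request and response times. For i.i.d. exponential response times, the supremum of the improvement factor over all system parameters is $\gamma\approx2.2386$, the positive root of $\gamma(1-e^{-\gamma})=2$. For i.i.d. response times with any fixed finite-mean distribution and bounded per-server update rates, the factor is asymptotically at most $1/(1-e^{-1/2})\approx2.5415$ as $n\to\infty$, and this is attained. For fixed $n$, its supremum over such distributions is $2n$. For exponential response times and $n\ge2$, we also show that updating in round-robin order and waiting for the freshest server is optimal exactly when the total update rate is at most $\sqrt3-1$ times the response rate.

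## I. Introduction

Replicated services often hold copies of the same data with different levels of freshness. Sang, Li, and Ji [1] introduced the *Pull* model to study the Age-of-Information (AoI) seen by a user who queries such a service. The quickest server need not be the freshest, so it can pay to wait for several responses. With Poisson updates of rate $\lambda$ at each of $n$ servers and exponential response times of rate $\mu$, they found the best number of responses. The journal version [2] adds utility functions and learning of unknown parameters.

Both papers optimize within one family of schemes, so they do not tell us how far that family is from the best possible design. There are two things to change. The source can stagger its updates so that some server is always fresh. The user, knowing the schedule, can decide when to stop according to which servers have answered. With one server, periodic updating gains at most a factor of two. With many servers the two changes interact, and evenly spaced updates turn out not to be optimal in general. *A limit on the improvement therefore needs a lower bound that covers every schedule and every waiting rule.*

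Related studies control only part of this system. Zhong, Yates, and Soljanin [3] optimize the write quorum of a replicated store whose reads are instantaneous. Li and Loguinov [4] study non-Poisson refreshing and redundant queries, with the probability of retrieving fresh content as the metric. Ildiz et al. [5] time the updates on a single channel for known query instants. In the Push model, Talak, Karaman, and Modiano [6] show that periodic generation is optimal among renewal processes for several single-server queues. For the infinite-server queue, [6], [7] give an AoI formula that resembles the starting point of our Section III, and [7] gives a lower bound that does not depend on the service distribution. We know of no earlier bound on the joint gain considered here.

Our contributions are as follows. *First*, we prove a lower bound on the AoI for every i.i.d. response time distribution with finite mean, and its constant is best possible (Theorem 1). *Second*, for exponential response times we find the exact minimum AoI when $n\lambda\le(\sqrt3-1)\mu$. For $n\ge2$, an unevenly spaced schedule beats that formula beyond this threshold (Theorem 2). *Third*, we find the largest factor by which the scheme of [1] can be improved. It is $2.2386\ldots$ for exponential response times (Theorem 3). For general finite-mean distributions it is $2n$ when $n$ is fixed, and $1/(1-e^{-1/2})$ when the distribution is fixed, $\lambda$ is bounded, and $n\to\infty$ (Theorem 4).

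Section II gives the model. Sections III and IV prove the lower bounds, and Section V compares them with the scheme of [1]. Sections VI and VII contain extensions and numerical values, and Section VIII concludes.

## II. System Model

A source updates $n$ servers. An *update schedule* is a possibly random sequence of epochs $0=t_1\le t_2\le\cdots$, each assigned to one server, in which every server is updated at time $0$. Let $N(T)$ count the updates in $[0,T]$. The only constraint on the schedule is the total rate:
$$\limsup_{T\to\infty}\mathbb E[N(T)]/T\le n\lambda. \tag{1}$$
Let $u_i(s)$ be the last update epoch of server $i$ up to time $s$, and let $\Delta_i(s)=s-u_i(s)$.

At time $s$ the user sends a request to every server. As in [1], server $i$ returns the version that it holds at time $s$ after a response time $R_i\ge0$. The $R_i$ are i.i.d. with distribution function $F$ and finite mean, and they are independent of the schedule. Their order statistics are $R_{(1)}\le\dots\le R_{(n)}$.

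A *waiting rule* is a possibly randomized stopping time $\tau\ge R_{(1)}$. The user may know $s$ and the entire schedule, and it sees which servers have responded so far. Its AoI is
$$\Delta(s)=\tau+\min_{i:R_i\le\tau}\Delta_i(s). \tag{2}$$
The request time is uniform on a long interval and independent of the schedule and the response times. Hence the minimum AoI is
$$\Delta^*=\inf\ \liminf_{T\to\infty}\frac1T\int_0^T\mathbb E[\Delta(s)]\,ds,$$
where the infimum is over all schedules and waiting rules.

The $(n,k)$ scheme of [1] uses independent Poisson updates and the first $k$ responses, with ties broken by index. The smallest of $k$ independent exponential ages has mean $1/(k\lambda)$, so the best such scheme has AoI
$$V=\min_{1\le k\le n}\Big\{\mathbb E[R_{(k)}]+\frac1{k\lambda}\Big\}. \tag{3}$$
For exponential response times, $\mathbb E[R_{(k)}]=L_k/\mu$, where $L_k=\sum_{m=n-k+1}^n1/m$ [1, Theorem 1]. We call $\eta=V/\Delta^*$ the *improvement factor*.

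The *round-robin* schedule makes one update every $1/(n\lambda)$ time units and visits the servers cyclically. A user who waits for the freshest server under this schedule shows that
$$\Delta^*\le\frac1{2n\lambda}+\mathbb E[R_1]. \tag{4}$$

We ask two questions. *How small can $\Delta^*$ be? How large can $\eta$ be?* Unless stated otherwise, the proofs choose the time unit so that $n\lambda=1$.

## III. Lower Bound on the AoI

We begin with the first question for a general distribution $F$. Condition on the schedule, and let $F_0\ge F$ be any distribution function. By (2), $\Delta(s)\ge\min_i\{R_i+\Delta_i(s)\}$. Thus, for $0\le x\le s$,
$$\mathbb P(\Delta(s)>s-x)\ge\prod_{i:u_i(s)\ge x}\big(1-F(u_i(s)-x)\big)\ge S_x(s),$$
where
$$S_x(s)=\prod_{j:\,x\le t_j\le s}\big(1-F_0(t_j-x)\big).$$
Integrating over $x$ and $s$ and exchanging the order, we get, for $0<\alpha<T$,
$$\int_0^T\mathbb E[\Delta(s)]\,ds\ge\int_0^{T-\alpha}\!\!\int_x^{x+\alpha}S_x(s)\,ds\,dx. \tag{5}$$

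For fixed $x$, each update multiplies $S_x$ by a factor that depends only on its distance from $x$. This lets us use the standard duality method of charging a price $w$ for each update and tracking a potential $G$.

**Lemma 1.** *Let $n\lambda=1$ and $F_0\ge F$. Suppose that $G:[0,1]\to\mathbb R$ and an integrable $w:[0,\alpha]\to[0,\infty)$ satisfy $G(y)\le\alpha y$ and*
$$\phi_a(y):=G(y)-G\big(y(1-F_0(a))\big)-yF_0(a)\,a\le w(a) \tag{6}$$
*for all $y\in[0,1]$ and $a\in[0,\alpha]$. Then $\Delta^*\ge G(1)-\int_0^\alpha w$.*

*Proof.* Fix the schedule and $x$. Let $a_1\le\dots\le a_m$ be the values $t_j-x$ that lie in $[0,\alpha]$. Put $y_0=1$ and $y_l=y_{l-1}(1-F_0(a_l))$. Then
$$\int_x^{x+\alpha}S_x(s)\,ds=\sum_{l=1}^my_{l-1}F_0(a_l)a_l+\alpha y_m\ge G(1)-\sum_{l=1}^mw(a_l),$$
because (6) telescopes and $\alpha y_m\ge G(y_m)$.

On integration over $x\in[0,T-\alpha]$, each update in $[0,T]$ contributes at most $\int_0^\alpha w$ to the last sum. So the right side of (5) is at least $(T-\alpha)G(1)-N(T)\int_0^\alpha w$. Take expectations, divide by $T$, and use (1). ∎

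Our bound is stated in terms of
$$c=\min_{t\ge0}\Big\{t+\frac1{n\lambda F(t)}\Big\},\qquad\beta=\frac1{1-e^{-1/2}}. \tag{7}$$
The minimum exists because $1/F$ is lower semicontinuous. The quantity $c$ is a fluid version of (3), since about $nF(t)$ servers respond by time $t$.

**Theorem 1.** *For every $n$, $\lambda$, and $F$, we have $\Delta^*\ge c/\beta$. For every $n$ and $\lambda$, some $F$ attains equality.*

*Proof.* With $n\lambda=1$, (7) gives $c\ge1$ and $F\le F_c$, where
$$F_c(t)=\begin{cases}1/(c-t),&0\le t\le c-1,\\ 1,&t>c-1.\end{cases}$$
We apply Lemma 1 with $F_0=F_c$ and $\alpha=c$, in two cases.

*Case (i): $c\le2$.* Let $z(t)=1-F_c(t)$ and $Q(y)=(c-\frac1{1-y})^+$, with $Q(1)=0$. Then $0\le Q\le c-1$, and for $t\ge0$ we have $Q(y)>t$ if and only if $y<z(t)$. Define $W(a)=\int_a^\infty z(t)\,dt$. Fubini's theorem gives
$$W(a)=\int_0^1(Q(y)-a)^+dy,\qquad\int_0^{z(a)}Q=a\,z(a)+W(a). \tag{8}$$
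In particular, $W(0)=\int_0^1Q=c-1-\ln c$, and this is the mean of $F_c$. Take
$$G(y)=y+\int_0^yQ,$$
which is at most $cy$.

For $1\le a\le c$ we have $z(a)=0$. Hence $\phi_a(y)=\int_0^y(Q-(a-1))\le W(a-1)$, and we set $w(a)=W(a-1)$.

For $0\le a<1$, write $z=z(a)$. Then
$$\phi_a'(y)=(1-z)(1-a)+Q(y)-zQ(yz).$$
This is nonnegative if $z=0$. If $z>0$, then $(1-z)(c-a)=1$, and so
$$\phi_a'(y)\ge1-(1-z)(c-1)-z(c-1)=2-c\ge0.$$
We may therefore set $w(a)=\phi_a(1)\ge\phi_a(0)=0$. By (8),
$$w(a)=1-a-z(a)+W(0)-W(a).$$

Both $z$ and $W$ vanish beyond $c-1\le1$. Hence $\int_0^1z=W(0)$, the integrals of $W$ from the two ranges cancel, and $\int_0^cw=1/2$. Lemma 1 yields
$$\Delta^*\ge\tfrac12+W(0)=c-\tfrac12-\ln c. \tag{9}$$
The inequality $\ln y\le y-1$ at $y=ce^{-1/2}$ reads $\frac12+\ln c\le ce^{-1/2}$. Thus $\Delta^*\ge c/\beta$.

*Case (ii): $c>2$.* Take $G(y)=cy-\theta y^2/2$ with $\theta>0$. Writing $p=F_c(a)$ and $b=c-a$, we have
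$$\phi_a(y)=ypb-\frac\theta2y^2p(2-p)\le\frac{pb^2}{2\theta(2-p)}=:w(a).$$
Then $\int_0^cw=I(c)/(2\theta)$, where
$$I(c)=\frac13+\int_1^c\frac{b^2}{2b-1}\,db=\frac{c^2+c}4-\frac16+\frac{\ln(2c-1)}8.$$
With $\theta=\sqrt{I(c)}$, Lemma 1 gives $\Delta^*\ge c-\sqrt{I(c)}$.

Now $I(2)=\frac43+\frac{\ln3}8<1.471<4/e$. Also, $I'(c)=c^2/(2c-1)\le2c/3<2c/e$ for $c\ge2$. Hence $I(c)<c^2/e$, and $\Delta^*\ge c/\beta$.

For equality, take $F=F_{\sqrt e}$, for which $c=\sqrt e$. Both (4) and (9) then equal $\sqrt e-1=c/\beta$. ∎

*Remark.* The proof used only $\Delta(s)\ge\min_i\{R_i+\Delta_i(s)\}$, so the bound holds even for a user who knows the response times in advance. With zero response times, (9) says that the time average of $\min_i\Delta_i(s)$ is at least $1/(2n\lambda)$. Since $\tau\ge R_{(1)}$, every $F$ therefore satisfies
$$\Delta^*\ge\mathbb E[R_{(1)}]+\frac1{2n\lambda}. \tag{10}$$

## IV. Optimal Update Schedule

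We now turn to exponential response times, the main setting of [1]. Here we can decide exactly when (4) is tight.

**Theorem 2.** *Let the response times be exponential with rate $\mu$.*

*(a) For all $n,\lambda,\mu$, we have $\Delta^*\ge\sqrt{\pi/(2n\lambda\mu)}$.*

*(b) If $n\lambda/\mu\le\sqrt3-1$, then $\Delta^*=\frac1{2n\lambda}+\frac1\mu$.*

*(c) If $n\lambda/\mu>\sqrt3-1$ and $n\ge2$, then $\Delta^*<\frac1{2n\lambda}+\frac1\mu$.*

*Proof.* Let $n\lambda=1$, and let $r=1/\mu$ be the mean response time.

(a) Take $F_0=F$ in (5). For $0\le t\le\alpha$,
$$-\ln S_x(x+t)=\frac1r\sum_{j:\,x\le t_j\le x+t}(t_j-x).$$
Averaged over the schedule and over $x\in[0,T-\alpha]$, this is at most $\frac{\mathbb E[N(T)]}{T-\alpha}\cdot\frac{t^2}{2r}$. Jensen's inequality and (1) give $\Delta^*\ge\int_0^\alpha e^{-t^2/(2r)}dt$. Letting $\alpha\to\infty$ gives $\Delta^*\ge\sqrt{\pi r/2}$.

(b) Condition on the schedule. We first bound the AoI of one request, using the reservation-value idea from optimal search [8]. We claim that, for any real $v$,
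$$\sum_{i=1}^n(v-\Delta_i(s))^+\le r\quad\Longrightarrow\quad\mathbb E[\Delta(s)]\ge v. \tag{11}$$
We may assume $\mathbb E[\tau]<\infty$. The process $\mathbf 1\{R_i\le t\}-\min(R_i,t)/r$ is a martingale dominated by $1+R_i/r$. Optional stopping gives $\mathbb P(R_i\le\tau)\le\mathbb E[\tau]/r$. By (2),
$$\Delta(s)\ge\tau+v-\sum_i(v-\Delta_i(s))^+\mathbf 1\{R_i\le\tau\},$$
and taking expectations proves (11).

Next, we add these bounds over time. Define
$$h_j(y)=\sum_{l\le j}\big(y-(t_j-t_l)\big)^+.$$
This function is convex, vanishes for $y\le0$, and is at least $y$. So $h_j(g_j)=r$ has a unique solution $g_j\in(0,r]$. For $t_j\le s<t_{j+1}$, (11) applies with $v=s-t_j+g_j$.

Let $N=N(T)$ and $D_j=r-g_j$ for $j\le N$. Let $X_j=t_{j+1}-t_j$ for $j<N$, and let $X_N=T-t_N$. Then
$$\begin{aligned}\int_0^T\mathbb E[\Delta(s)]\,ds&\ge\sum_{j=1}^N\Big(\frac{X_j^2}2+X_jg_j\Big)\\&=(1+r)T-\frac N2+\sum_{j=1}^N\Big(\frac{(1-X_j+D_j)^2}2-\Psi(D_j)\Big),\end{aligned} \tag{12}$$
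where $\Psi(D)=D+D^2/2$. Since $D_1=0$, the last sum is nonnegative provided that
$$(1-X_j+D_j)^2\ge2\Psi(D_{j+1})\quad\text{for all }j<N. \tag{13}$$

To prove (13), write $D=D_{j+1}$ and assume $D>0$, as otherwise there is nothing to show. For $y\ge0$ we have $h_{j+1}(y)=y+h_j(y-X_j)$. Hence $h_j(g_{j+1}-X_j)=D\in(0,r)$, which forces $0<g_{j+1}-X_j<g_j$. By convexity,
$$r-g_{j+1}=h_j(g_{j+1}-X_j)\le\frac{r\,(g_{j+1}-X_j)}{g_j}.$$
Rearranging and using $g_j\le r$, we obtain
$$g_{j+1}\ge\frac{r(g_j+X_j)}{r+g_j}\ge\frac{g_j+X_j}2.$$
It follows that $1-X_j+D_j\ge1-r+2D>0$. Finally, the AM-GM inequality gives
$$\begin{aligned}(1-r+2D)^2-2\Psi(D)&=3D^2+(1-r)^2-(4r-2)D\\&\ge\big(2\sqrt3(1-r)-4r+2\big)D,\end{aligned}$$
which is nonnegative for $r\le\sqrt3-1$. This proves (13). Now (12) and (1) give $\Delta^*\ge\frac12+r$, matching (4).

(c) Visit the servers cyclically, and repeat a pattern of $M\ge3$ gaps $X_1,\dots,X_M$ of total length $M$. Set $X_1=1-1/\sqrt3$ and $X_2=2/\sqrt3$. The other gaps are equal, so each is $1+O(1/M)$.

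During the second gap, the user waits for the first response from either of the two freshest servers. At all other times it waits for the freshest server. Accepting either of the two saves $r/2$ in expected waiting and adds $X_1/2$ to the expected age. The integral of the expected AoI over one period, minus $M(\frac12+r)$, is therefore
$$\sum_{j=1}^M\frac{(X_j-1)^2}2-X_2\,\frac{r-X_1}2=1-\frac{1+r}{\sqrt3}+O(1/M).$$
This is negative for large $M$ when $r>\sqrt3-1$. ∎

*Remark.* For $r\le1$, (11) shows that no waiting rule does better than $\frac12+r$ under round-robin. So for $\sqrt3-1<n\lambda/\mu\le1$ and $n\ge2$, the uneven schedule in (c) beats round-robin with *every* waiting rule. Two closely spaced updates give the user two almost equally fresh servers, and the shorter wait outweighs the cost of irregular spacing.

## V. Maximum Improvement Factor

We now answer the second question. To obtain bounds for every $n$, we need to round a fraction $q$ of the servers to a whole number of responses. Write $\ell(q)=-\ln(1-q)$.

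**Lemma 2.** *Let $0<q<1$.*

*(a) If $q\ge1/n$, some random $K\in\{1,\dots,n\}$ has $\mathbb E[L_K]\le\ell(q)$ and $\mathbb E[n/K]\le9/(8q)$.*

*(b) If $q\ge2/3$, some random $K\in\{1,\dots,n\}$ has $\mathbb E[L_K]\le\ell(q)$ and $\mathbb E[n/K]\le1/q$.*

*Proof.* For $n=1$, part (a) is vacuous, and $K=1$ proves (b) because $1<\ln3$.

For $n\ge2$, write $y=nq=k+f$ with an integer $1\le k<n$ and $0\le f<1$. Let $\sigma=\ell(k/n)-L_k$. Then
$$\sigma=\sum_{m=n-k+1}^n\Big(\ell\big(\tfrac1m\big)-\tfrac1m\Big)\ge\sum_{m=n-k+1}^n\frac1{2m(m+1)}=\frac k{2(n+1)(n-k+1)}, \tag{14}$$
and convexity of $\ell$ gives $\ell(q)\ge L_k+\sigma+f/(n-k)$. Let $K=k+1$ with probability $\theta$, and $K=k$ otherwise. Then $\mathbb E[L_K]=L_k+\theta/(n-k)$.

For (a), take $\theta=f$. This gives $y\,\mathbb E[1/K]=1+\frac{f(1-f)}{k(k+1)}\le\frac98$.

For (b), take $\theta=(k+1)f/y\le1$. This gives $\mathbb E[1/K]=1/y$ and $\theta-f=f(1-f)/y\le1/(4y)$. It remains to check that $\sigma\ge1/(4y(n-k))$.

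If $n=2$, then $k=1$ and $\sigma=\ln2-\frac12>\frac3{16}\ge\frac1{4y}$. If $n\ge3$, then $k\ge2$, so $ky\ge4n/3\ge n+1$. The claim then follows from (14) and $n-k+1\le2(n-k)$. ∎

**Theorem 3.** *Let $\gamma=2.2386\ldots$ be the positive root of $\gamma(1-e^{-\gamma})=2$. For exponential response times, $\eta\le\gamma$ for all $n,\lambda,\mu$. For every $n$, some choice of $\lambda/\mu$ gives $\eta\ge\frac n{n+1}\gamma$.*

*Proof.* Let $n\lambda=1$ and $r=1/\mu$, so that $V=\min_k\{rL_k+n/k\}$. Put $q_0=2/\gamma>2/3$, and note that $\ell(q_0)=\gamma$. Four cases cover all $r$.

*Case (i): $r\le\sqrt3-1$.* Lemma 2(b) with $q=q_0$ gives $V\le\gamma r+\gamma/2$. By Theorem 2(b), this equals $\gamma\Delta^*$.

*Case (ii): $\sqrt3-1<r\le9/4$.* Lemma 2(b) with $q=2/3$ gives
$$V/\sqrt r\le\sqrt r\ln3+\frac3{2\sqrt r}.$$
The right side is convex in $\sqrt r$ and is below $2.7$ at both $\sqrt r=0.85$ and $\sqrt r=1.5$. Since $\gamma\sqrt{\pi/2}>2.8$, Theorem 2(a) gives $V\le\gamma\Delta^*$.

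*Case (iii): $9/4<r\le n^2$.* Take $q=1/\sqrt r\in[1/n,2/3)$ in Lemma 2(a). Since $\ell(q)/q$ is increasing,
$$V/\sqrt r\le\frac{\ell(q)}q+\frac98\le\frac32\ln3+\frac98<2.8.$$
Theorem 2(a) again gives $V\le\gamma\Delta^*$.

*Case (iv): $r>n^2$.* Taking $k=1$ and using (10), we get $V\le r/n+n\le2r/n\le2\Delta^*$.

For the second claim, choose $r=(1-q_0)/q_0^2\approx0.1336$. Theorem 2(b) gives $\Delta^*=\frac12+r$. The convex function $r\ell(q)+1/q$ is stationary at $q_0$, so its minimum is $\gamma\Delta^*$. Comparing the sum $L_k$ with an integral gives $L_k\ge\ell(\frac k{n+1})$. Hence, for every $k$,
$$rL_k+\frac nk\ge\frac n{n+1}\Big(r\,\ell\big(\tfrac k{n+1}\big)+\frac{n+1}k\Big)\ge\frac n{n+1}\gamma\Delta^*.\qquad∎$$

For general response times, the answer depends on whether we fix the distribution or the number of servers.

**Theorem 4.** *(a) Fix $F$ with finite mean, and let the system with $n$ servers have update rate $\lambda_n\le\bar\lambda<\infty$. Then $\limsup_{n\to\infty}\eta\le\beta$. For $F=F_{\sqrt e}$ and $\lambda_n=1/n$, we have $\eta\to\beta$.*

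*(b) For fixed $n$ and $\lambda$, the supremum of $\eta$ over all $F$ with finite mean is $2n$.*

*Proof.* We do not rescale time in this proof.

(a) Let $d_n$ attain the minimum $c_n$ in (7), and put $m_n=nF(d_n)$. Thus $c_n=d_n+1/(\lambda_nm_n)$.

We first show that $m_n\to\infty$. Let $d_0=\inf\{t:F(t)>0\}\le d_n$. Comparing $d_n$ with $d_0+\delta$ in (7) gives, for every $\delta>0$,
$$\frac1{m_n}\le\bar\lambda\delta+\frac1{nF(d_0+\delta)}.$$
Letting $n\to\infty$ and then $\delta\to0$ proves the claim.

Fix $\varepsilon\in(0,1)$ and take $k=\lceil(1-\varepsilon)m_n\rceil$. Suppose that $R_{(k)}>y\ge d_n$. Then at least $n-k+1>\varepsilon n$ servers $i$ have $R_i>y$. For each of them, at most $k-1$ of the other servers respond by time $d_n$. Markov's inequality and the Chernoff bound give, for large $n$,
$$\begin{aligned}\mathbb P(R_{(k)}>y)&\le\frac{1-F(y)}\varepsilon\,\mathbb P\big(\mathrm{Bin}(n-1,F(d_n))\le k-1\big)\\&\le\frac{1-F(y)}\varepsilon\exp\Big(-\frac{(\varepsilon m_n-1)^2}{2m_n}\Big).\end{aligned}$$
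Since $F$ has finite mean, integrating over $y$ yields $\mathbb E[R_{(k)}]\le d_n+o(1/m_n)$. As $1/m_n\le\bar\lambda c_n$, we obtain $V\le c_n/(1-\varepsilon)+o(c_n)$. Apply Theorem 1 and let $\varepsilon\to0$.

For the example, let $c=\sqrt e$. We showed in Theorem 1 that $\Delta^*=c/\beta$. Represent $R_i$ as $(c-1/U_i)^+$ with independent $U_i$ uniform on $(0,1)$. If $k\le n/c$, the expression in (3) is at least $n/k\ge c$. If $k>n/c$ and $n\ge2$, then $k\ge2$ and $\mathbb E[1/U_{(k)}]=n/(k-1)$. The expression is then at least
$$c-\frac n{k(k-1)}=c-O(1/n).$$
Hence $\eta\to\beta$.

(b) Taking $k=1$ and using (10) gives $V\le\mathbb E[R_{(1)}]+1/\lambda\le2n\Delta^*$.

For the converse, let $R_i=pU_i+p^{1/2-n}B_i$, where $U_i$ is uniform on $(0,1)$, $B_i$ is Bernoulli with parameter $p$, and all these variables are independent. For $k\ge2$ we have $\mathbb E[R_{(k)}]\ge p^{n-1}p^{1/2-n}=p^{-1/2}$. So $V\ge1/\lambda$ for small $p$.

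Now use round-robin with $\tau=\max\{p,R_{(1)}\}$. Then $\mathbb E[\tau]\le p+\sqrt p$. The freshest server responds by time $p$ with probability $1-p$, and no server is ever older than $1/\lambda$. Therefore
$$\Delta^*\le p+\sqrt p+\frac1{2n\lambda}+\frac p\lambda.$$
Letting $p\to0$ completes the proof. ∎

*Remark.* The example in (a) has an atom at zero, but it does not rely on ties. Adding an independent uniform variable on $[0,\varepsilon]$ to each response time removes the atom. This cannot decrease $V$, and it raises the bound (4) by only $\varepsilon/2$.

## VI. Extensions

The factor $2n$ becomes a constant if we either restrict the distribution or allow a deadline. We do not claim that the two constants in this section are sharp.

**Increasing failure rate.** Suppose that $R_i=\varphi(E_i)$, where the $E_i$ are i.i.d. unit exponentials and $\varphi$ is nonnegative, nondecreasing, and concave. This is the increasing failure rate class, which contains the uniform and Erlang distributions simulated in [1]. For every $n$ and $\lambda$, we claim that
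$$\eta\le9\beta/8<2.86.$$

Let $n\lambda=1$. If $\mathbb E[R_{(1)}]\ge n$, then $k=1$ and (10) give $\eta\le2$. So assume $\mathbb E[R_{(1)}]<n$. Let $d$ attain the minimum in (7), and take $0<q<F(d)$, so that $\varphi(\ell(q))\le d$. By Jensen's inequality, $\mathbb E[R_{(k)}]\le\varphi(L_k)$.

If $q\ge1/n$, Lemma 2(a) and concavity give $V\le d+9/(8q)$. If $q<1/n$, concavity gives $d\ge\varphi(q)\ge nq\,\varphi(1/n)\ge nq\,\mathbb E[R_{(1)}]$, and hence
$$d+\frac1q\ge nq\,\mathbb E[R_{(1)}]+\frac n{nq}\ge\mathbb E[R_{(1)}]+n\ge V.$$
Letting $q\uparrow F(d)$ gives $V\le9c/8$, and Theorem 1 proves the claim.

**Waiting until a deadline.** Let $F$ be any distribution with finite mean. Keep the independent Poisson updates, and stop at $\tau=\max\{d,R_{(1)}\}$, where $d$ attains the minimum in (7). The number $J$ of responses by time $d$ is binomial, so
$$\mathbb E\Big[\frac1{\max\{J,1\}}\Big]\le\mathbb E\Big[\frac2{J+1}\Big]\le\frac2{nF(d)}.$$
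The AoI is therefore at most $\mathbb E[R_{(1)}]+2c$. By (10) and Theorem 1, this is at most $(1+2\beta)\Delta^*<6.09\,\Delta^*$ for every $n$ and $\lambda$. So the growth with $n$ in Theorem 4(b) comes from insisting on a fixed number of responses.

## VII. Numerical Results

We evaluate our formulas for the three exponential setups of [1], all with $n=20$. The lower bound on $\Delta^*$ is the best one given by Theorem 2 and (10). The upper bound uses round-robin and waits for the first response among the $m$ freshest servers. This rule has AoI $\frac m{2n\lambda}+\frac1{m\mu}$, which we minimize over $1\le m\le n$.

| $(\lambda,\mu)$ | Best $k$ | $V$ | Lower bound on $\Delta^*$ | Upper bound on $\Delta^*$ | $\eta$ |
|---|---|---|---|---|---|
| $(100,2)$ | 1 | 0.03500 | 0.02525 | 0.03000 | 1.16 to 1.39 |
| $(1,5)$ | 8 | 0.22391 | 0.12533 | 0.14167 | 1.58 to 1.79 |
| $(1,200)$ | 19 | 0.06562 | 0.03000 | 0.03000 | 2.187 |

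Theorem 2(b) solves the third setup exactly. Its improvement factor is within 3% of the largest possible for exponential response times.

## VIII. Conclusion

We bounded the AoI in the Pull model over all waiting rules and all update schedules of a given total rate that are independent of the request and response times. For i.i.d. exponential response times, the scheme of [1] can be improved by a factor approaching $2.2386\ldots$ and no more. For general i.i.d. finite-mean response times, the sharp factor is $2n$ for fixed $n$, and it is $1/(1-e^{-1/2})$ for a fixed distribution and bounded $\lambda$ as $n\to\infty$.

The optimal schedule for exponential response times remains open when $n\lambda/\mu>\sqrt3-1$. Just above this threshold, our construction shows that it is not round-robin for any $n\ge2$.
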